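# Combining Arbitrary Regression Procedures under Sup-Norm and Local Risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang (2000) showed that countably many regression procedures can be combined under squared $L_2$ risk, and asked whether this is possible under $L_\infty$ and local risks, and at what price. We answer the question for rates of convergence at each fixed distribution, taken from any countable list. The analogous uniform statement is false.

In any i.i.d. model, arbitrary procedures can be combined whenever the graph of the estimand is a countable union of closed sets. High-probability error bounds then lose a factor of 3, and risk bounds lose a factor $\log n$ in sample size and an additive term of order $1/n$. This covers sup-norm estimation of a continuous regression function, where the logarithm is necessary. For Borel estimands on Borel models with an integrable envelope, the graph condition is also necessary: without it, two procedures cannot be combined at any price.

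Combining is impossible under the risk at a given point. For bounded regression functions with normal errors, it is nevertheless possible at almost every point when the unknown variance function is Hölder continuous. It becomes impossible again when the variance function is only continuous.

*Keywords:* adaptive estimation, combining procedures, local risk, sup-norm risk.

**1. Introduction.** A statistician with many regression procedures would like one procedure that converges as fast as the best of them, whatever the truth is. Under squared $L_2$ risk this can be arranged with no knowledge of how the procedures work (Yang (2000); see also Tsybakov (2003)). The reason is that prediction errors on new observations measure $L_2$ accuracy. They do not measure accuracy in sup-norm or at a point, since a narrow spike is invisible to them. Yang (2000, Section 3.2) asked whether his conclusion survives under such losses.

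The available answers either require structure or are negative. Lepski's method and its descendants use ordered families or commuting estimators with known error bounds (Lepski (1990, 2022)). Cai and Low (2005) treat linear functionals on convex classes, and Juditsky and Nemirovski (2021) treat seminorm losses on finite unions of convex sets. For arbitrary estimators, Goldenshluger (2009) showed that efficient aggregation in $L_p$ is impossible for $p>2$.

That negative result concerns estimators at one sample size. A procedure in Yang's sense supplies an estimator at every sample size, and this changes the problem. A procedure that converges at a stated rate must agree with itself across sample sizes at that rate, which can be checked in any metric. It then remains to check that its limit is correct. We determine when this is possible, and obtain the following answers for rates at each fixed distribution.

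| Loss | Can procedures be combined? |
|---|---|
| General metric loss | Yes if the estimand has an $F_\sigma$ graph; only then, under the conditions of Theorem 3 |
| Sup-norm, continuous $u$ | Yes, with a sharp logarithmic price in risk |
| One given point, continuous $u$ | No |
| Almost every point, bounded $u$, normal errors | Yes for Hölder variance functions; no for continuous ones |

Several ideas are borrowed. Intersecting confidence balls is Lepski's idea. Working through an enumeration of hypotheses goes back to Gold (1967) and Cover (1973). Topological criteria were given for consistency by Le Cam and Schwartz (1960) and for testing by Dembo and Peres (1994), whose $F_\sigma$ criterion is the closest relative of ours. Rates at a fixed distribution are also the subject of Bousquet et al. (2021) and, for aggregation, of Høgsgaard, Rebeschini and Wegel (2026).

Section 2 fixes notation. Section 3 gives the construction and its bounds, and Section 4 shows what cannot be improved. Local risks are treated in Section 5 and illustrated in Section 6. Section 7 discusses limitations, and Section 8 contains the proofs.

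**2. Setups and notation.** Let $Z_1,Z_2,\dots$ be i.i.d. with law $P\in\mathcal P$ on a Polish space. Spaces of laws carry the weak topology. The estimand is a map $T$ from $\mathcal P$ to a complete separable metric space $(\mathbb A,D)$. A *procedure* $\delta$ is a sequence of measurable estimators $\delta_n(Z_1,\dots,Z_n)$, with risk
$$R(P;n;\delta)=E\,D(\delta_n,T(P))^2 .$$
We say that $T$ has an *$F_\sigma$ graph* if
$$\{(P,T(P)):P\in\mathcal P\}=\bigcup_{k\ge1}\Gamma_k,\qquad \Gamma_k\text{ closed in }\mathcal P\times\mathbb A. \tag{1}$$

In regression, $Z=(X,Y)$ with $X\in[0,1]^d$, and $u(x)=E(Y\mid X=x)$. The *normal model* is $Y=u(X)+\sigma(X)\xi$, where $\xi$ is standard normal and independent of $X$. The local risk is $R_x(P;n;\delta)=E(\delta_n(x)-u(x))^2$, for estimators jointly measurable in $x$ and the data. The *basic model* is the normal model with $X$ uniform on $[0,1]$, $\sigma=1$, and $u$ continuous with $|u|\le1$. We write $\psi_k$ for the tent function of height one on $[2^{-k},2^{1-k}]$.

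A *rate* is a positive sequence tending to zero. A *confidence sequence* is a rate $\alpha_n\le1$ with $\log(1/\alpha_n)=o(n)$. Constants in $O(\cdot)$ may depend on $P$, and for local risks also on $x$. Consistency means convergence in probability. The *exponent* of a procedure is
$$e(P;\delta)=\sup\{a\in(0,1]:R(P;n;\delta)=O(n^{-a})\},$$
with $\sup\emptyset=0$. The local exponent $e_x(P;\delta)$ is defined in the same way from $R_x$.

**3. General adaptation bounds.** Assume (1). Fix procedures $\delta_j$ and rates $\varepsilon_j$ for $j\ge1$, and a confidence sequence $\alpha_n$. A procedure may be listed repeatedly with different rates. We need not know where, or whether, $\delta_j$ attains $\varepsilon_j$.

3.1. *A combining recipe.* A *claim* is a quadruple $(j,C,N,k)$ of positive integers such that $C\alpha_m\le1/4$ for all $m\ge N$. It is *true* at $P$ if $(P,T(P))\in\Gamma_k$ and
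$$P\{D(\delta_{j,m},T(P))>\varepsilon_j(m)\}\le C\alpha_m\quad\text{for all }m\ge N. \tag{2}$$
Although (2) involves the unknown $T(P)$, each claim has a test whose error probability is $O(\alpha_n)$ at every $P\in\mathcal P$. The test, constructed in Section 8, uses $\delta_j$ only by running it on blocks of the data.

Number the claims $c=1,2,\dots$, and enumerate a countable dense set $\mathbb A_0\subset\mathbb A$. At sample size $n$, start with $S=\mathbb A_0$ and do the following for $c=1,\dots,n$.

1. Skip claim $c$ if its test rejects.
2. Otherwise let $B_c=\{a:D(a,\delta_{j,n})<2\varepsilon_j(n)\}$, where $j$ is the index in the claim.
3. Replace $S$ by $S\cap B_c$, unless this intersection is empty.

Let $\delta_n^*$ be the first element of the final set $S$.

3.2. *Error and risk bounds.*

THEOREM 1: *Suppose $T$ has an $F_\sigma$ graph. For every $P\in\mathcal P$ and every $j$,*
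$$P\{D(\delta_{j,n},T(P))>\varepsilon_j(n)\}=O(\alpha_n)\ \Longrightarrow\ P\{D(\delta^*_n,T(P))>3\varepsilon_j(n)\}=O(\alpha_n).$$
*If some procedure is consistent throughout $\mathcal P$, then $\delta^*$ can be modified to have that property as well.*

The two sides use the same sample size, and the rates need no regularity. For risks, put $m_n=\lfloor n/\lceil24\log n\rceil\rfloor$.

THEOREM 2: *Suppose $T$ has an $F_\sigma$ graph. Given countably many procedures $\delta_j$ and rates $\rho_k$, there is a procedure $\delta^*$ such that, for all $P\in\mathcal P$, $j$ and $k$,*
$$R(P;n;\delta_j)=O(\rho_k(n))\ \Longrightarrow\ R(P;n;\delta^*)=O\big(\rho_k(m_n)+1/n\big). \tag{3}$$
*If the rates include $n^{-a}$ for all rational $a\in(0,1]$, then $e(P;\delta^*)\ge\sup_je(P;\delta_j)$ for every $P\in\mathcal P$.*

Condition (1) holds in the following cases.

*Case 1. Sup-norm.* Let $\mathcal P$ consist of all laws with $EY^2<\infty$, a design of full support and a continuous $u$. Take $T(P)=u\in C[0,1]^d$, and let $\Gamma_k$ be the part of the graph where $EY^2\le k$. Suppose $(P_i,u_i)\in\Gamma_k$ converges to $(P,a)$. Then $E_PY^2\le k$, and uniform integrability gives
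$$E_P[(Y-a(X))f(X)]=\lim_iE_{P_i}[(Y-u_i(X))f(X)]=0$$
for every continuous $f$. Hence $a=u$. The same argument applies to the $C^r$ norm when $u\in C^r$, so derivatives are covered too.

*Case 2. Instrumental variables.* Observe $(X,W,Y)$ with $W$ Euclidean and $EY^2<\infty$. Suppose exactly one continuous $g$ satisfies $E(Y-g(X)\mid W)=0$. The argument of Case 1, with bounded continuous $f(W)$, proves (1) for $T(P)=g$ in sup-norm. Neither the operator nor its degree of ill-posedness needs to be known.

*Case 3. Covariate shift.* Let $|u|\le A$ and $EY^2<\infty$, and let the design have an unknown bounded density $p$. Use the $L_q(Q)$ norm, where $1\le q<\infty$ and $Q\ll P_X$ is a known probability measure. Define $\Gamma_k$ by $p\le k$ and $EY^2\le k$. Along a sequence in $\Gamma_k$ converging to $(P,a)$, we have $p_i\to p$ and $u_ip_i\to up$ weak\* in $L_\infty$. On $\{dQ/dx>0\}$ we also have $u_i\to a$ boundedly in Lebesgue measure. Thus $ap=up$ there, and $a=u$ in $L_q(Q)$.

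REMARK: The dependence of the constants on $P$ cannot be removed. In the basic model with sup-norm loss, consider the classes $\{2^{-k}:k\ge1\}$ and $\{2^{-k}(1+\psi_{l_k}):k\ge1\}$. Each has minimax risk $O(1/n)$, attained by matching $\int u$ to the mean response. By Lemma 5, their union has minimax risk at least a constant times $4^{-k}$ for all $n\le2^{l_k}$. This decays arbitrarily slowly when $l_k$ grows fast enough.

**4. Necessity of the condition and of the price.** We say that $\mathcal P$ has an *integrable envelope* if some finite measure $M$ satisfies $P\le M$ for all $P\in\mathcal P$. An example is the model of Yang (2000) with a given design law: normal errors, bounded $u$, and $\sigma$ between two positive constants.

THEOREM 3: *Let $\mathcal P$ be a Borel set of laws with an integrable envelope, and let $T$ be a Borel map whose graph is not $F_\sigma$. Then there are sets $\mathcal P_1,\mathcal P_2\subset\mathcal P$ and procedures $\delta_1,\delta_2$ with the following properties.*

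*(a) The risk of $\delta_1$ tends to zero uniformly on $\mathcal P_1$, and the risk of $\delta_2$ is $O(1/n)$ at every point of $\mathcal P_2$.*

*(b) For any rate $\rho$, however slow, a procedure with risk $O(\rho(n))$ at every point of $\mathcal P_1$ is inconsistent at some point of $\mathcal P_2$.*

For such models, Theorems 2 and 3 form a dichotomy. Either every countable collection can be combined at the price in (3), or some pair of procedures cannot be combined at any price.

The next result shows that, under sup-norm loss, both the logarithm in Theorem 2 and its restriction to countably many rates are needed.

THEOREM 4: *Consider the basic model with sup-norm loss.*

*(a) For $0<a<b<1$ there are procedures $\delta_1,\delta_2$ with the following property. If $\delta$ has risk $O(n^{-(a+b)/2})$ wherever $\delta_2$ has risk $O(n^{-b})$, then for some $P$,*
$$R(P;n;\delta_1)=O(n^{-a})\quad\text{and}\quad\limsup_n\,(n/\log n)^aR(P;n;\delta)>0 .$$

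*(b) For any sequence $1\le L_n=n^{o(1)}$ there is a countable collection $\{\delta_j\}$ with the following property. For every $\delta$ there are $P$, $j$ and $a\in(0,1)$ such that $R(P;n;\delta_j)=O(n^{-a})$ but $R(P;n;\delta)\ne O(L_nn^{-a})$.*

**5. Adaptation under local risks.**

5.1. *A given point.* Over Hölder classes, pointwise adaptation costs a logarithm (Lepski (1990), Brown and Low (1996)). For arbitrary procedures it is impossible.

THEOREM 5: *Consider the basic model with the risk at $x=0$. The zero procedure has risk zero whenever $u(0)=0$, and a second procedure has risk $O(1/n)$ at every polynomial in the model with rational coefficients. For any rate $\rho$, a procedure with risk $O(\rho(n))$ whenever $u(0)=0$ is inconsistent at one of those polynomials.*

5.2. *Almost every point.* The conclusion reverses if a null set of points may be discarded. The best procedure may now vary with $x$ in an arbitrary measurable way.

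THEOREM 6: *Consider the normal model with an arbitrary unknown design and a Borel function $u$ bounded by a known constant $A$. Suppose $\sigma\in\bigcup_{s\ge1}\Sigma_s$, where the $\Sigma_s$ are known compact subsets of $C[0,1]^d$.*

*Given procedures $\delta_j$, rates $\varepsilon_j$ and a confidence sequence $\alpha_n$, there is a procedure $\delta^*$ such that, for every $P$, for $P_X$-almost every $x$ and for every $j$,*
$$P\{|\delta_{j,n}(x)-u(x)|>\varepsilon_j(n)\}=O(\alpha_n)\ \Longrightarrow\ P\{|\delta_n^*(x)-u(x)|>3\varepsilon_j(n)\}=O(\alpha_n).$$
*Given rates $\rho_k$, there is likewise a procedure satisfying (3) with $R_x$ in place of $R$, for almost every $x$. In particular, one can arrange that*
$$e_x(P;\delta^*)\ge\sup_je_x(P;\delta_j)\quad\text{for every }P\text{ and }P_X\text{-almost every }x .$$

By the Arzelà–Ascoli theorem, this covers all Hölder continuous variance functions, with unknown exponent and constant. It does not extend to all continuous ones.

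THEOREM 7: *Consider the normal model with $X$ uniform on $[0,1]$. For every procedure $\delta$ and every rate $\rho$, there are a rational-valued Borel function $u$ with $|u|\le1$ and a continuous $\sigma^2$ with values in $[1,2]$ such that $R_x(P;n;\delta)\neq O(\rho(n))$ on a set of positive measure.*

In Theorem 7, at every $x$ one of the constant procedures $\delta_q\equiv q$, $q\in\mathbb Q$, has risk zero. So even this collection cannot be combined.

**6. An illustration.** Take a uniform design on $[0,1]^d$ and standard normal errors. Let $\mathcal U_1,\mathcal U_2,\dots$ be classes bounded by $A$. Suppose $\mathcal U_i$ has a procedure with squared $L_2$ risk $O(n^{-a})$ for all $a<a_i$, where $a_i\le1$. In Section 5 of Yang (2000), Besov classes of smoothness $\beta$ and interaction order $r$ have $a_i=2\beta/(2\beta+r)$, and the neural network class has $a_i=(d+1)/(2d+1)$.

For each $i$ and each dyadic cube $B$, define a procedure as follows. Use only the first $2^l$ observations, where $2^l\le n<2^{l+1}$. Rescale $B$ to the unit cube, apply the $i$th procedure to the first $\lfloor2^{l-1}|B|\rfloor$ observations falling in $B$, and clip the result to $[-A,A]$. Output zero outside $B$, or if there are too few observations.

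If the rescaled restriction of $u$ to $B$ lies in $\mathcal U_i$, this procedure satisfies
$$\sum_l2^{la}\int_BR_x(P;2^l;\delta)\,dx<\infty\qquad(a<a_i).$$
Its local exponent is therefore at least $a_i$ almost everywhere in $B$. Theorem 6 gives one procedure with all these exponents. At almost every point, it attains the additive exponent where $u$ is locally a smooth additive function, and the neural network exponent where $u$ locally has such a representation, however rough $u$ is elsewhere.

**7. Discussion.** The ability to combine procedures does not depend on being able to estimate their losses. It depends on being able to refute a wrong value of the estimand, which is what (1) provides.

Our bounds are asymptotic at each fixed distribution, and are not finite-sample oracle inequalities. They are subject to the usual cautions about superefficiency (Brown, Low and Zhao (1997)), although the remark in Section 3 shows that no uniform version exists for arbitrary procedures. We make no claim of computational efficiency. We also have not determined whether the logarithm is necessary in the risk version of Theorem 6.

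**8. Proofs of the results.** Five lemmas used below are proved at the end of the section. Estimators may be defined arbitrarily at small sample sizes.

PROOF OF THEOREM 1: We first construct the test of a claim $(j,C,N,k)$. Consider all sequences of laws $(P',Q_N,Q_{N+1},\dots)$ for which some $a$ satisfies $(P',a)\in\Gamma_k$ and
$$Q_m\{a':D(a',a)>\varepsilon_j(m)\}\le C\alpha_m\qquad(m\ge N). \tag{4}$$
Let $\mathcal C$ be the closure of this set in the product topology. For $P\in\mathcal P$, let $\Lambda(P)$ consist of $P$ followed by the laws of $\delta_{j,m}$, $m\ge N$.

If the claim is true at $P$, then $\Lambda(P)\in\mathcal C$. Conversely, suppose $\Lambda(P)$ is a limit of such sequences, with centers $a_i$. By Lemma 2, the $a_i$ converge to a point $a$ for which the laws of $\delta_{j,m}$ satisfy (4). Since $\Gamma_k$ is closed in $\mathcal P\times\mathbb A$, it contains $(P,a)$. Hence $a=T(P)$ and the claim is true. Lemma 1 now supplies the test.

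Fix $P$ and $j$ satisfying the hypothesis. Some claim $c^*$ with index $j$ is true at $P$. Consider the event that

- the tests of claims $1,\dots,c^*$ are all correct, and
- each true claim among these, with index $i$ say, has $D(\delta_{i,n},T(P))\le\varepsilon_i(n)$.

Its complement has probability $O(\alpha_n)$. On this event, the balls of the accepted claims $c\le c^*$ are open and contain $T(P)$. Their intersection meets $\mathbb A_0$, so for $n\ge c^*$ step 3 uses all of them. Later steps only shrink $S$. Thus $\delta_n^*\in B_{c^*}$, and its error is at most $3\varepsilon_j(n)$.

For the last assertion, apply Lemma 3 to the consistent procedure on $\lceil8\log(1/\alpha_n)\rceil$ equal blocks. The block size tends to infinity, so the resulting estimator $\tilde\delta_n$ satisfies $P\{D(\tilde\delta_n,T(P))>\eta\}=O(\alpha_n)$ for every $\eta>0$. Modify the recipe to accept claim $c$ only if, in addition,
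$$D(\delta_{j,n},\tilde\delta_n)+2\varepsilon_j(n)\le1/c .$$
Output $\tilde\delta_n$ if no claim is accepted. A fixed true claim violates the new requirement with probability $O(\alpha_n)$, so the first assertion is unaffected.

Now fix $c_0$. With probability tending to one, either the first accepted claim is a true claim $c\le c_0$, whose ball contains $T(P)$ and has radius tending to zero, or the output is within $1/c_0$ of $\tilde\delta_n$. Since $c_0$ is arbitrary, consistency follows. ∎

PROOF OF THEOREM 2: Apply the selection rule of Lemma 3 to the values of $\delta_j$ on $\lceil24\log n\rceil$ blocks of size $m_n$. Suppose $R(P;m;\delta_j)\le C\rho_k(m)$ for large $m$. By Markov's inequality and Lemma 3, for large $n$ the selected estimate has error at most
$$\varepsilon(n)=6\,(C\rho_k(m_n))^{1/2}$$
with probability at least $1-n^{-3}$.

Apply Theorem 1 with $\alpha_n=n^{-3}$ to these procedures and rates, for all positive integers $j,k,C$. Fix $a_0\in\mathbb A$, and replace the output by $a_0$ whenever it is farther than $n$ from $a_0$. For large $n$, the error is then at most $3\varepsilon(n)$ outside an event of probability $O(n^{-3})$, on which it is $O(n)$. This proves (3), and the statement on exponents follows. ∎

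PROOF OF THEOREM 3: We use a theorem of Kechris, Louveau and Woodin (Kechris (1995), Theorem 21.22). Let $G$ and $H$ be disjoint subsets of a Polish space, with $G$ analytic. If no $F_\sigma$ set contains $G$ and misses $H$, then there is a Cantor set $F\subset G\cup H$ in which $F\cap H$ is countable and dense. Take $G$ to be the graph of $T$, which is Borel, and $H=(\mathcal P\times\mathbb A)\setminus G$.

We first thin $F$ to a graph. Each fiber of the projection $F\to\mathcal P$ is closed and countable, hence nowhere dense in $F$. Choose clopen sets $O_w\subset F$ and points $z_w\in O_w\cap H$, indexed by binary words, starting from $O_\emptyset=F$. Given $O_w$ and $z_w$, put $z_{w0}=z_w$ and choose $z_{w1}\in O_w\cap H$ in a different fiber. Let $O_{w0},O_{w1}\subset O_w$ be clopen neighborhoods of these two points, with disjoint projections and diameters at most $2^{-|w|}$.

The set $\bigcap_l\bigcup_{|w|=l}O_w$ is a Cantor set in which the $z_w$ are dense, and the projection is injective on it. It is therefore the graph of a continuous map $g$ on a Cantor set $K\subset\mathcal P$. The set $\mathcal P_2=\{P\in K:g(P)\ne T(P)\}$ is countable and dense in $K$. Put $\mathcal P_1=K\setminus\mathcal P_2$.

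(a) Metrize weak convergence by $w(P,Q)=\sum_i2^{-i}|Pf_i-Qf_i|$, with suitable continuous $|f_i|\le1$. The empirical law has expected distance at most $n^{-1/2}$ from $P$. Choose a point of a countable dense subset of $K$ that is nearest to it up to $1/n$, and let $\delta_{1,n}$ be the value of $g$ there. Since $g$ is bounded and uniformly continuous, the risk tends to zero uniformly on $\mathcal P_1$.

A countable graph is $F_\sigma$. So Theorem 2, applied to the model $\mathcal P_2$, the constant procedures $T(P)$ for $P\in\mathcal P_2$ and the rate $n^{-2}$, gives $\delta_2$.

(b) Let $\delta$ have risk $O(\rho(n))$ at each point of $\mathcal P_1$, and set
$$F_N=\{P\in K:E\min\{1,D(\delta_n,g(P))^2\}\le N\rho(n)\text{ for all }n\}.$$
These sets are closed, by Lemma 4 and the continuity of $g$. They cover all but countably many points of $K$. By Baire's theorem one of them has interior in $K$, and so contains some $P\in\mathcal P_2$. At that point $\delta_n$ converges in probability to $g(P)\ne T(P)$. ∎

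PROOF OF THEOREM 4: Write $R(u;n;\delta)$ for the risk. By Fatou's lemma it is lower semicontinuous in $u$ for the sup-norm.

(a) Define $\beta$ by $a=2\beta/(2\beta+1)$. For $\theta$ in the compact product $\prod_{k\ge1}[0,2^{-\beta k}]$, let $u_\theta=\sum_k\theta_k\psi_k$. Since $\|\psi_k\|_2^2=2^{-k}/3$, the estimator $\sum_iY_i\psi_k(X_i)/(n\|\psi_k\|_2^2)$ of $\theta_k$ is unbiased with variance at most $6\cdot2^k/n$. Estimating only the first $K$ coefficients gives risk at most
$$12\cdot2^K/n+\sup_{k>K}\theta_k^2 .$$
Let $\delta_1$ use $2^K\asymp n^{1-a}$, and let $\delta_2$ use $2^K\asymp n^{1-b}$. Then $\delta_1$ has risk $O(n^{-a})$ at every $\theta$, and $\delta_2$ has risk $O(n^{-b})$ at every finitely supported $\theta$.

Put $\gamma=(b-a)/8$ and $c=2^{-\beta}\gamma^{a/2}$. Suppose $\delta$ satisfies the hypothesis and has risk $o((\log n/n)^a)$ at every $\theta$. By Baire's theorem, there are $N$ and a nonempty open set of $\theta$ on which
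$$R(u_\theta;n;\delta)^{1/2}\le(c/2)(\log n/n)^{a/2}\qquad(n\ge N).$$
This set contains a finitely supported $\theta^*$, together with all $\theta$ that agree with it in sufficiently many initial coordinates.

For large $n$, take the least $k$ with $2^{-(2\beta+1)k}\le\gamma\log n/n$. Then $2^{-\beta k}\ge c(\log n/n)^{a/2}$. Lemma 5, applied to $u=u_{\theta^*}$ and $v=u+2^{-\beta k}\psi_k$, gives
$$c(\log n/n)^{a/2}\le(c/2)(\log n/n)^{a/2}+O(n^{\gamma-(a+b)/4}).$$
The last term is $O(n^{-a/2-\gamma})$, a contradiction.

(b) For $\omega\in\{0,1\}^{\mathbb N}$, put
$$s_k(\omega)=\tfrac12+\sum_{1\le i<k}(1-2\omega_i)4^{-i-1},\qquad s(\omega)=\lim_ks_k(\omega).$$
These numbers lie in $[5/12,7/12]$, and
$$(1-2\omega_k)(s-s_k)\ge\gamma_k:=4^{-k}/6. \tag{5}$$
Choose integers $N_k$ such that
$$N_{k+1}\ge2N_k,\qquad N_k^{\gamma_k}\ge kL_{N_k}\log N_k,\qquad\sum_k3\cdot2^kN_k^{-5/12}\le1 .$$
To each word $(\omega_1,\dots,\omega_{k-1})$ assign a tent $\phi_{\omega_1\cdots\omega_{k-1}}$, said to have depth $k$, with height $N_k^{-s_k/2}$ and squared $L_2$ norm $1/N_k$. Its base has length $3N_k^{s_k-1}$, so all these tents can be placed on nonoverlapping intervals. Let
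$$u_\omega=\sum_k\omega_k\,\phi_{\omega_1\cdots\omega_{k-1}} .$$

Define $\delta_0$ as follows. For each tent $\phi$ of depth $k$ with $N_k\le n/(48\log n)$, apply the likelihood ratio test of $u=\phi$ against $u=0$ on its support. Output the sum of the accepted tents. There are at most $n$ tests, and each errs with probability at most
$$(Ee^{-\phi(X)^2/8})^n\le e^{-n/(16N_k)}\le n^{-3}.$$
If none errs, every missed tent has $\omega_k=1$ and $N_k>n/(48\log n)$. By (5), its squared height is at most $(N_k\log N_k)^{-s}=O(n^{-s})$. So $\delta_0$ has risk $O(n^{-s(\omega)})$ at every $u_\omega$.

The collection consists of $\delta_0$ and the constant procedures $u_\omega$ for the countably many $\omega$ that are eventually 1. Suppose $\delta$ contradicts the assertion. By Baire's theorem there are $C$ and a cylinder on which
$$R(u_\omega;n;\delta)\le CL_nn^{-s(\omega)}\qquad(n\ge C).$$
Take $\omega^*$ in this cylinder that is eventually 1. A listed procedure has risk zero there, so the risk of $\delta$ at $u_{\omega^*}$ is $O(n^{-3/4})$.

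For large $k$, let $\omega'$ agree with $\omega^*$ before place $k$ and vanish from there on. Then $\|u_{\omega^*}-u_{\omega'}\|_2^2\le2/N_k$. Lemma 5 with $n=N_k$, together with (5), gives
$$N_k^{-s_k/2}\le\big(CL_{N_k}N_k^{-s_k-\gamma_k}\big)^{1/2}+O(N_k^{-3/8}).$$
The right side is $o(N_k^{-s_k/2})$, a contradiction. ∎

PROOF OF THEOREM 5: The second procedure comes from Theorem 2 for a countable model, as in the proof of Theorem 3.

Let $V$ be the set of continuous $u$ with $|u|\le1$ and $u(0)=0$. It is complete in sup-norm. If $\delta$ has risk $O(\rho(n))$ throughout $V$, the closed sets
$$F_N=\{u\in V:E\min\{1,\delta_n(0)^2\}\le N\rho(n)\text{ for all }n\}$$
cover $V$. So the interior of some $F_N$ contains a rational polynomial $q$ with $q(0)=0$ and $\|q\|_\infty<1$.

For a small rational $\tau>0$, the functions $q(x)+\tau\min(1,lx)$ belong to $F_N$ for all $l$. Their laws converge to that of $q+\tau$ as $l\to\infty$. By Lemma 4, the inequalities defining $F_N$ hold at $q+\tau$. Thus $\delta_n(0)\to0$ in probability there, although the true value is $\tau$. ∎

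PROOF OF THEOREM 6: Clip all estimators to $[-A,A]$. Let $B_k(x)$ be the cell containing $x$ in the $k$th dyadic partition. We test a procedure's agreement with itself at $x$, and its correctness on most of each small cell around $x$.

*Step 1: correctness on a cell is a closed condition.* Fix $\varepsilon>0$ and $s$. Let $\mathcal C(\varepsilon,s)$ be the set of laws of $(X',I',W'+\sigma'(X')\xi)$, where $\sigma'\in\Sigma_s$, and $(X',I',W')$ is independent of $\xi$, takes values in $[0,1]^d\times\{0,1\}\times[-2A,2A]$, and satisfies
$$\Pr(I'=1,\,|W'|>\varepsilon)\le\tfrac12\Pr(I'=1).$$
By the portmanteau theorem, this inequality is preserved by weak limits. Hence $\mathcal C(\varepsilon,s)$ is a continuous image of a compact set, and is compact.

Let $(X,Y)$ be an observation independent of $\delta_{j,m}$, and let $B$ be a cell. The statistic
$$\Phi_{j,m,B}=(X,\ 1_B(X),\ Y-\delta_{j,m}(X))$$
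has last coordinate $W+\sigma(X)\xi$, where $W=u(X)-\delta_{j,m}(X)$. So its law lies in $\mathcal C(\varepsilon_j(m),s)$ if $\sigma\in\Sigma_s$ and
$$P\{X\in B,\ |\delta_{j,m}(X)-u(X)|>\varepsilon_j(m)\}\le\tfrac12P_X(B). \tag{6}$$

Conversely, membership in $\mathcal C(\varepsilon_j(m),s)$ for any $s$ implies (6). Indeed, conditioning on the first two coordinates gives
$$G*N(0,\sigma^2(X))=G'*N(0,\sigma'^2(X)),$$
where $G$ and $G'$ are the conditional laws of $W$ and $W'$. If the variances differed, cancelling characteristic functions would give one of $G,G'$ a nondegenerate normal factor. That is impossible for a compactly supported law. So the variances agree, $G=G'$, and (6) follows.

*Step 2: the claims.* A claim at $x$ is now indexed by $(j,C,N,l,s)$, with $C\alpha_m\le1/4$ for $m\ge N$. It asserts that

- (i) some real $a$ satisfies $P\{|\delta_{j,m}(x)-a|>\varepsilon_j(m)\}\le C\alpha_m$ for all $m\ge N$;
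- (ii) the law of $\Phi_{j,m,B_k(x)}$ lies in $\mathcal C(\varepsilon_j(m),s)$ for all $m\ge N$ and $k\ge l$.

By Lemma 2 and Step 1, the claim says that the laws of countably many statistics lie in a closed set. That set does not depend on $x$, and the statistics are jointly measurable in $x$ and the data. Lemma 1 therefore gives a jointly measurable test with error probability $O(\alpha_n)$.

*Step 3: almost everywhere, the true claims are the right ones.* Fix $P$ and $(j,C,N)$. Let $E$ be the set of $x$ at which (i) holds with $a=u(x)$. Let $E'$ be the set of the remaining $x$ at which (i) holds. Both sets are Borel. By martingale convergence, any Borel set $F$ satisfies $P_X(F\mid B_k(x))\to1$ for almost every $x\in F$.

For almost every $x\in E$, all small cells $B\ni x$ have $P_X(E\mid B)\ge3/4$. The left side of (6) is then at most $(1/4+C\alpha_m)P_X(B)\le P_X(B)/2$ for $m\ge N$. So the claim is true at $x$ for some $l$ and $s$.

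On $E'$, the estimates $\delta_{j,m}(x)$ converge in probability to a number other than $u(x)$. By Fatou's lemma, the lower limit in $m$ of the left side of (6) is at least $P_X(B\cap E')$. For almost every $x\in E'$, this exceeds $P_X(B)/2$ for all small cells $B\ni x$. By Step 1, (ii) then fails for every $l$ and $s$.

Discard the countably many exceptional null sets. At each remaining $x$, every true claim satisfies (i) with $a=u(x)$, and every $j$ satisfying the hypothesis of the theorem has a true claim. The analysis of the recipe in Theorem 1 uses only these two facts and the error bounds of the tests. Running the recipe at each $x$, with $\mathbb A_0=\mathbb Q$, proves the first assertion. The others follow by applying the proof of Theorem 2 at each $x$. ∎

PROOF OF THEOREM 7: Normal location-scale mixtures are not identifiable (Teicher (1960)). We need a version in which most of the mixing mass has exactly the wrong mean.

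Let $0<\tau<\eta\le1$. Start a Brownian motion $W$ at $\tau$, and let $S$ be the smaller of $\eta$ and its exit time from $(0,\eta)$. The strong Markov property gives
$$N(t+\tau,v)=E\,N(t+W_S,\,v-S)\qquad(t\in\mathbb R,\ v\ge1). \tag{7}$$
Both $W_S$ and $S$ lie in $[0,\eta]$. For fixed $\eta$, $\Pr(W_S=0)\to1$ as $\tau\to0$.

Suppose that $\delta$ has local risk $O(\rho(n))$ almost everywhere for every pair $(u,\sigma^2)$ of the stated kind. We construct rational-valued step functions $u_k$ and continuous variance functions $v_k$, with laws $P_k$. Start with $u_1=0$, $v_1=2$ and $\eta_1=1/2$. Stage $k$ changes each function by at most $\eta_k$, and we keep $\eta_{k+1}\le\eta_k/2$. The functions therefore stay in the required ranges.

At stage $k$, use (7) with $\eta=\eta_k$ and a rational $\tau=\tau_k$ so small that $\Pr(W_S\ne0)<2^{-k}$. By assumption, $\delta$ is consistent almost everywhere under the pair $(u_k+\tau_k,v_k)$. So we can choose $n_k$, larger than its predecessors, with $k\rho(n_k)\le\tau_k^2$ and such that
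$$E_k=\{(x,Z_1,\dots,Z_{n_k}):|\delta_{n_k}(x)-u_k(x)-\tau_k|\le\tau_k/2\}$$
has probability greater than $1-2^{-k}$ under that pair. Here $x$ is uniform and independent of the data.

Round $W_S$ and $S$ down to a fine rational grid. Represent the rounded pair as $(b(U),c(U))$, with $U$ uniform on $[0,1]$ and $b,c$ step functions of period one. Alter $c$ on a set of small measure to make it continuous, still periodic and with values in $[0,\eta_k]$. These operations change the mixture (7) arbitrarily little in total variation, uniformly in $t$ and in $v\in[1+\eta_k,2]$. For an integer $l$, put
$$u_{k+1}(x)=u_k(x)+b(lx),\qquad v_{k+1}(x)=v_k(x)-c(lx).$$

As $l\to\infty$, the pair $(X,\,lX\bmod1)$ converges in law to two independent uniform variables. So $P_{k+1}$ converges weakly to the law whose conditional distributions are these approximate mixtures. All the laws have a common integrable envelope. By (7) and Lemma 4, fine approximations and a large $l$ leave $E_k$ with probability greater than $1-2^{-k}$ under $P_{k+1}$. Moreover, $u_{k+1}$ differs from $u_k$ on a set of measure less than $2^{-k}$.

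Finish the stage by choosing $\eta_{k+1}$ so small that changing $u_{k+1}$ and $v_{k+1}$ by at most $2\eta_{k+1}$ changes the law of $n_k$ observations by at most $2^{-k}$ in total variation.

The pairs $(u_k,v_k)$ converge uniformly to a pair $(u,\sigma^2)$ with $\sigma^2$ continuous. By the Borel–Cantelli lemma, for almost every $x$ we have $u(x)=u_k(x)$ for all large $k$. So $u$ is rational-valued after a change on a null set.

Under the limiting law $P$, the complement of $E_k$ has probability at most $2^{1-k}$. These bounds are summable, so $P(E_k\mid x)\to1$ for almost every $x$. Hence, for almost every $x$ and all large $k$,
$$R_x(P;n_k;\delta)\ge\tau_k^2/8\ge k\rho(n_k)/8 .$$
This contradicts the assumption on $\delta$. ∎

LEMMA 1: *Let $\Phi_1,\Phi_2,\dots$ be Polish-valued statistics, each depending on finitely many observations, and let $\Lambda(P)$ be the sequence of their laws. For every closed set $\mathcal C$ in the product space and every confidence sequence $\alpha_n$, the hypothesis $\Lambda(P)\in\mathcal C$ has tests with error probability $O(\alpha_n)$ at every $P$.*

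PROOF: The product space is separable and metrizable, so the complement of $\mathcal C$ is a countable union of basic open sets $V_1,V_2,\dots$. The condition $\Lambda(P)\in V_i$ can be written as finitely many inequalities $E_Pg>0$, where each $g$ is a statistic with $|g|\le1$.

If $g$ uses $m\le n$ observations, average it over $\lfloor n/m\rfloor$ disjoint blocks. Reject if, for some $i$, every $g$ belonging to $V_i$ has $m\le n$ and an average exceeding
$$\big(2\log(2^i/\alpha_n)/\lfloor n/m\rfloor\big)^{1/2}.$$
If $\Lambda(P)\in\mathcal C$, each $V_i$ has a $g$ with nonpositive mean. Hoeffding's inequality bounds the probability of rejection by $\sum_i2^{-i}\alpha_n\le\alpha_n$. If $\Lambda(P)\in V_i$, the thresholds for $V_i$ tend to zero. Acceptance then has exponentially small probability, which is $O(\alpha_n)$. ∎

LEMMA 2: *Let $\varepsilon_m\to0$ and $\beta_m\le1/4$. Suppose the laws $Q_{i,m}$ on $\mathbb A$ converge weakly to $Q_m$ for each $m$, and that $Q_{i,m}\{D(\cdot,a_i)>\varepsilon_m\}\le\beta_m$ for all $i,m$. Then $a_i$ converges to a point $a$, and $Q_m\{D(\cdot,a)>\varepsilon_m\}\le\beta_m$ for all $m$.*

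PROOF: Fix $m$ and $0<\eta<1/4$. For large $i$ and $i'$, the Prokhorov distance between $Q_{i,m}$ and $Q_{i',m}$ is below $\eta$. Then $Q_{i',m}$ gives mass at least $1/2$ to the closed ball of radius $\varepsilon_m+\eta$ about $a_i$, and at least $3/4$ to that of radius $\varepsilon_m$ about $a_{i'}$. The balls meet, so $D(a_i,a_{i'})\le2\varepsilon_m+\eta$. Thus $(a_i)$ is Cauchy, with a limit $a$.

The portmanteau theorem gives $Q_m\{D(\cdot,a)>\varepsilon_m+\eta\}\le\beta_m$. Let $\eta\downarrow0$. ∎

LEMMA 3 (Nemirovski and Yudin (1983)): *Suppose each of $K$ independent random points is within $r$ of $a$ with probability at least $3/4$. Select one of them that minimizes the radius of a closed ball, centered at it, containing more than half of the points. The selected point is within $3r$ of $a$ with probability at least $1-e^{-K/8}$.*

PROOF: By Hoeffding's inequality, with that probability more than half of the points are within $r$ of $a$. The minimal radius is then at most $2r$, and the selected ball contains one of those points. ∎

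LEMMA 4: *If $P_i\to P$ weakly and $P_i\le M$ for a finite measure $M$, then $E_{P_i}g\to E_Pg$ for every bounded measurable function $g$ of $n$ observations.*

PROOF: The laws $P_i^n$ converge weakly to $P^n$, and all of these are bounded by $M^n$. Approximate $g$ in $L_1(M^n)$ by bounded continuous functions. ∎

LEMMA 5 (a form of the inequality of Brown and Low (1996)): *In the basic model with sup-norm loss, if $\|u-v\|_\infty\le1$, then*
$$\|u-v\|_\infty\le R(v;n;\delta)^{1/2}+e^{n\|u-v\|_2^2}R(u;n;\delta)^{1/2}.$$

PROOF: We have $\|u-v\|_\infty\le E_v\|\delta_n-v\|_\infty+E_v\|\delta_n-u\|_\infty$. The likelihood ratio of $v$ to $u$ has second moment
$$\big(Ee^{(u-v)^2(X)}\big)^n\le e^{2n\|u-v\|_2^2}$$
under $u$. Apply the Cauchy–Schwarz inequality to both terms. ∎
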